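# State and Parameter Estimation of Symmetric Linear Differential Equations with Many Hidden States: Exact Rate Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The root-$n$ theory of partially observed linear differential equations assumes a fixed number of states and a nonsingular observability matrix. We determine what replaces it when the hidden states are numerous. The system is $\dot x=A_\theta x+u$, with $A_\theta$ symmetric and negative, an unknown bounded initial state and a small unknown forcing $u$. Its $m$ outputs are sampled $n$ times on $[0,T]$ with Gaussian noise, and the number of its decay rates below $s$ follows a Weyl law $mbs^\alpha$. We assume polynomial spectral gaps, identifiability from finitely many excited modes, and a quantitative Kalman rank condition that Gaussian random sensors satisfy almost surely.

Without forcing, the best possible accuracy for $\theta$ is

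$$n^{-1/2+o(1)}\ \ (\alpha<1),\qquad n^{-\frac1\pi\arcsin\tanh\frac{T}{2b}+o(1)}\ \ (\alpha=1),\qquad e^{-(c+o(1))(\log n)^{\alpha/(2\alpha-1)}}\ \ (\alpha>1),$$

with $c$ explicit. We also find the exact exponents for the final state and in the presence of forcing. The Deterministic Kalman Filter estimator attains all of them, provided that its penalty on the initial state is matched to the size of the noise and of the forcing. For reaction-diffusion in almost every box, the three regimes correspond to space dimension one, two, and at least three.

## 1 Introduction

Linear differential equations describe relaxation in reaction networks, compartment models and diffusing media. Typically only a few combinations of the states are measured, the initial state is unknown, and the equation is slightly wrong. The parameter $\theta$ must then be read from a noisy sum of decaying exponentials, which is an ill-posed problem.

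Several estimators respond by relaxing the equation. Generalized Smoothing [20, 18] does so with splines, and the tracking estimators [2, 5] with a control. For partial observations, Clairon and Brunel [6] minimize the misfit plus the energy of the control, over both the control and the initial state. This is the Deterministic Kalman Filter (DKF) [22]. They obtain root-$n$ rates for $\theta$ and for the final state, in fixed dimension and with a nonsingular observability matrix. They end by remarking that a greater loss of information calls for a penalty $x_0^\top Q_nx_0$ with $Q_n\to0$, and that the asymptotics may then change. They leave this question open, as well as the theory under misspecification.

The question matters because observability degenerates as the number of hidden states grows. In the limit it depends on the decay rates $\mu_k$ through the Müntz series $\sum1/\mu_k$. If the series converges and the rates are separated, biorthogonal families recover each mode stably [8]. If it diverges, as it does for diffusion in dimension two or more, no such family exists [16]. Coefficients can still be uniquely determined by a passive measurement in higher dimension [9]. The quantitative results on exponential fitting in [12, 13] concern one-dimensional equations. The minimax theory in [17] concerns stochastically driven equations whose whole state is observed with noise. To our knowledge, the attainable accuracy with finitely many sensors and an arbitrary bounded initial state was not known in the divergent case.

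We compute it, up to a factor $1+o(1)$ in its logarithm, for symmetric systems that satisfy conditions C1–C4 below. The root-$n$ rate is lost for every estimator once the counting function of the rates grows at least linearly. For example, take diffusivity $\theta_1$ on almost any rectangle $\Omega$, with $m$ random sensors and no forcing. The optimal rate is then

$$n^{-\frac1\pi\arcsin\tanh(2\pi m\theta_1T/|\Omega|)+o(1)},$$

so doubling the number of sensors is worth exactly as much as doubling the duration. In dimension three no polynomial rate is possible. In each case the DKF estimator with $Q_n=n^{-1}I$ attains the optimal exponent.

Several ideas in the proofs come from elsewhere. The reduction to a modulus of continuity follows Donoho and Liu [7]. For one output and known, equally spaced rates, the recovery of an amplitude is a classical problem of analytic continuation, and our exponent for $\alpha=1$ is the harmonic measure of a radial slit [21]. For general rates we use a potential whose mass is limited by the density of the spectrum, as in the work of Rakhmanov [19] and in the analysis of Krylov methods [14, 1]. Its construction by superposition is in the spirit of [3]. The main additional tool is a lemma on matrix polynomials, which shows that $m$ sensors divide the density of the spectrum by $m$. The singular value bounds for random block Krylov matrices in [4] lose a factor exponential in the degree, which would change our exponents. We use a telescoping determinant argument instead, familiar from stochastic regression [15].

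Section 2 defines the model and the estimator. Section 3 gives the conditions and the stability estimate behind consistency. Section 4 treats the rate for the parameter, and Section 5 the final state. Section 6 checks the conditions on examples. The complex analysis is in the appendices.

## 2 Model and methodology

### 2.1 Model and notations

The state lives in a real separable Hilbert space $\mathcal H$. Section 5.2 covers finite systems whose dimension grows with $n$. The solution of $\dot x=A_\theta x+u$ that starts from $x_0$ is

$$X_{\theta,x_0,u}(t)=e^{tA_\theta}x_0+\int_0^te^{(t-s)A_\theta}u(s)\,ds .$$

The true trajectory is $X^*=X_{\theta^*,x_0^*,u^*}$, and we observe

$$Y_i=CX^*(t_i)+\epsilon_i,\qquad t_i=iT/n,\quad i=1,\dots,n .$$

The operator $C:\mathcal H\to\mathbb R^m$ is bounded and known. The $\epsilon_i$ are independent $N(0,\sigma^2I_m)$ with $\sigma>0$. The forcing $u^*$ represents misspecification. It is arbitrary subject to $\|u^*\|_{L^2}\le\delta_n$, where $\delta_n\to0$ is a known bound, possibly zero. We put

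$$\varepsilon=\max(n^{-1/2},\delta_n),\qquad L=\log(1/\varepsilon).$$

Let $B_\theta=-A_\theta$, with eigenvalues $\mu_1(\theta)\le\mu_2(\theta)\le\cdots$ and orthonormal eigenvectors $\phi_k(\theta)$. At $\theta^*$ we drop the argument and write $c_k=C\phi_k$ and $x_k=\langle x,\phi_k\rangle$ for $k\ge1$. For real $y$, $y_-=\max(-y,0)$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $x_0^*$ or $u^*$.

### 2.2 The regularized filter and its profiled cost

Fix $\lambda>0$. We take the cost of [6] with $Q_n=\varepsilon^2I$, and apply it to the data without presmoothing:

$$S_n(\theta)=\min_{x_0,u}\Big\{\varepsilon^2\|x_0\|^2+\frac1n\sum_{i=1}^n|Y_i-CX_{\theta,x_0,u}(t_i)|^2+\lambda\|u\|_{L^2}^2\Big\}.\tag{1}$$

The estimator $\hat\theta^K$ is any minimizer of $S_n$ on $\Theta$. We denote by $(\hat x_0,\hat u)$ the corresponding minimizer in (1), and by $\hat X$ its trajectory.

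Problem (1) is a ridge regression. Hence $S_n(\theta)=Y^\top(nI+\Gamma_\theta)^{-1}Y$, where $\Gamma_\theta$ has blocks

$$\varepsilon^{-2}Ce^{(t_i+t_j)A_\theta}C^\top+\lambda^{-1}\int_0^{t_i\wedge t_j}Ce^{(t_i+t_j-2s)A_\theta}C^\top ds .$$

Under C1 below this is continuous in $\theta$, so $\hat\theta^K$ exists.

## 3 Consistency of the regularized estimator

### 3.1 Conditions and properties of the minimizer

For a set $I=\{k_1<\dots<k_{mN}\}$ of modes, let $\mathcal K_I$ be the square Kalman matrix with rows $(c_k^\top,\mu_kc_k^\top,\dots,\mu_k^{N-1}c_k^\top)$, $k\in I$. Split $I$ into the $m$ interlacing groups $I_j=\{k_j,k_{j+m},\dots\}$, and let $\Delta(I_j)=\prod_{k<l\text{ in }I_j}(\mu_l-\mu_k)$.

**C1:** $\Theta\subset\mathbb R^p$ is compact and $\theta^*$ is interior. The $B_\theta$ are positive and self-adjoint, with compact inverses and a common domain. For all $\theta,\theta'$, $\|(B_\theta-B_{\theta'})x\|\le M_0|\theta-\theta'|\,\|B_\theta x\|$.

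**C2:** There are $\alpha,b,\gamma,q>0$ such that

$$\#\{k:\mu_k\le s\}=mbs^\alpha+O(s^{\alpha-\gamma}),\qquad \mu_{k+1}-\mu_k\gtrsim k^{-q},\qquad|c_k|\gtrsim k^{-q}.$$

**C3:** There is $J$ such that $\max_{j\le J}\operatorname{dist}(\mu_j,\operatorname{spec}B_\theta)\gtrsim|\theta-\theta^*|$ on $\Theta$.

**C4:** For every $r$, all large $N$ and every set $I\subset[1,N^r]$ of $mN$ modes,

$$|\det\mathcal K_I|\ge e^{-N^{3/2}}\prod_{j=1}^m\Delta(I_j).\tag{2}$$

Condition C3 says that the slowest $J$ rates identify $\theta$. Condition C4 says that the sensors are not redundant. It follows from C2 when $m=1$, and it holds almost surely for random sensors (Proposition 6.1). Inequality (2) is invariant under increasing affine changes of the $\mu_k$. The operators $B_\theta$ need not commute.

The modes that identify $\theta$ must be present in the data. Fix $r_0,R_0$ with $0<r_0\sqrt J<R_0$, and for $\theta$ near $\theta^*$ let

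$$\mathcal X_\theta=\{x:\ \|x\|\le R_0,\ \ |\langle x,\phi_j(\theta)\rangle|\ge r_0\text{ for }j\le J\}.$$

A model $(\theta,x_0,u)$ is *admissible* if $x_0\in\mathcal X_\theta$ and $\|u\|_{L^2}\le\delta_n$. The true model is assumed admissible. The estimator does not use $r_0$, $R_0$ or $J$.

We record two consequences of C1. Theorem V.4.12 of [11] gives $|\langle(B_\theta-B_{\theta'})x,x\rangle|\le M_0|\theta-\theta'|\langle B_\theta x,x\rangle$. By the min-max principle,

$$\mu_k(\theta')\le(1+M_0|\theta-\theta'|)\,\mu_k(\theta).\tag{3}$$

If $s$ stays at a fixed distance from both spectra, the resolvent identity gives

$$\|(s-B_\theta)^{-1}-(s-B_{\theta'})^{-1}\|\lesssim(1+|s|)\,|\theta-\theta'|.\tag{4}$$

By Cauchy integrals, $e^{tA_\theta}$ is Lipschitz in $\theta$ for each $t>0$. Near $\theta^*$, so are $\phi_1(\theta),\dots,\phi_J(\theta)$ with suitable signs.

**Proposition 3.1.** *Assume C1. With probability tending to one, uniformly over admissible true models,*

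$$\|\hat x_0\|\le L^2,\qquad\|\hat u\|_{L^2}\le\varepsilon L^2,\qquad\|Ce^{tA_{\hat\theta^K}}\hat x_0-Ce^{tA_{\theta^*}}x_0^*\|_{L^2(0,T)}\le\varepsilon L^2 .$$

*Proof.* Write $C\hat X-CX^*=y+z$, where $y$ is the difference of the free responses and $z$ that of the forced responses. The sum $\sum_k|C\phi_k(\theta)|^2$ is finite and independent of $\theta$. So $y$ is a sum of decaying exponentials whose coefficients have total size $\mathsf a\lesssim1+\|\hat x_0\|$. Also $\|z\|_\infty\lesssim\|\hat u\|_{L^2}+\varepsilon$.

Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product. Comparing the minimizer with the true model gives

$$\|y+z\|_n^2+\lambda\|\hat u\|_{L^2}^2+\varepsilon^2\|\hat x_0\|^2\le2\langle\epsilon,y+z\rangle_n+O(\varepsilon^2).$$

By Abel summation, for all $s$ and all $\mu\ge0$,

$$\Big|\frac1n\sum_{t_i>s}e^{-\mu(t_i-s)}\epsilon_i\Big|\le2\max_j\Big|\frac1n\sum_{i\le j}\epsilon_i\Big|=O_P(n^{-1/2}).$$

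Expanding each forced response in its eigenbasis, we get $|\langle\epsilon,z\rangle_n|\le O_P(n^{-1/2})(\|\hat u\|_{L^2}+\varepsilon)$.

Let $E$ be the space of $\mathbb R^m$-valued piecewise polynomials of degree $\lceil\log_2n\rceil$ on the intervals $(2^{-l-1}T,2^{-l}T]$, $0\le l\le\log_2n$. Its dimension is $O(\log^2n)$. We have $|y|\le\mathsf a$ on $\{\Re t\ge0\}$, so Taylor expansion at the midpoints puts $y$ within $\mathsf a/n$ of $E$ on the grid. Projecting the noise on $E$ gives

$$|\langle\epsilon,y\rangle_n|\le O_P(n^{-1/2}\log n)\|y\|_n+O_P(1)\,\mathsf a/n .$$

Since $n^{-1/2}\log n\le2\varepsilon L$, these inequalities yield $\|y\|_n+\|\hat u\|_{L^2}+\varepsilon\|\hat x_0\|=O_P(\varepsilon L)$. Finally, $|y|^2$ has total variation at most $2\mathsf a^2$, so $\|y\|^2_{L^2}\lesssim\|y\|_n^2+\mathsf a^2/n$. ∎

### 3.2 Stability and consistency

We now define the exponents. If $\alpha<1$, put $\rho=\tau=L$. If $\alpha=1$, put

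$$\Lambda=\frac L{\pi b}\tanh\frac T{2b},\qquad\rho=\frac{2L}\pi\arcsin\tanh\frac T{2b},\qquad\tau=\frac{2L}\pi\arcsin\tanh^2\frac T{2b}.\tag{5}$$

If $\alpha>1$, put

$$\Lambda=\left(\frac{2TL}{\pi^2b^2}\,\frac{\Gamma(\alpha+\frac12)^2}{\Gamma(\alpha+1)^2}\right)^{\frac1{2\alpha-1}},\qquad\rho=\frac{2\alpha-1}{2\alpha}\sqrt{\frac{8TL\Lambda}\pi},\qquad\tau=T\Lambda.\tag{6}$$

One may think of $\Lambda$ as the fastest decay rate that the data resolve.

**Proposition 3.2.** *Assume C1–C4 and let $\eta>0$. The following holds for $L$ large. If $\theta\in\Theta$, $x\in\mathcal X_{\theta^*}$, $\|x'\|\le L^2$ and*

$$\|Ce^{tA_\theta}x'-Ce^{tA_{\theta^*}}x\|_{L^2(0,T)}\le L^2e^{-L},$$

*then $|\theta-\theta^*|\le e^{-(1-\eta)\rho}$ and $\|e^{TA_\theta}x'-e^{TA_{\theta^*}}x\|\le e^{-(1-\eta)\tau}$.*

The proof is in Appendix C. Since $\rho\to\infty$, the two propositions show that $\hat\theta^K$ is consistent for every $\alpha$.

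## 4 Asymptotics of $\hat\theta^K$

Two sequences of models are called *indistinguishable* if the total variation distance between their laws of $(Y_1,\dots,Y_n)$ tends to zero. Under one of the two, any estimator errs by at least half the distance between the targets, with probability at least $1/2-o(1)$.

**Theorem 4.1.** *Assume C1–C4 and let $\eta>0$.*

1. *Uniformly over admissible true models, $P\big(|\hat\theta^K-\theta^*|>e^{-(1-\eta)\rho}\big)\to0$.*
2. *For any sequence with $|\theta_n-\theta^*|\le e^{-(1+\eta)\rho}$, there are indistinguishable admissible models with parameters $\theta^*$ and $\theta_n$.*

Part 1 follows from Propositions 3.1 and 3.2. Their proofs use $\theta^*$ only through the constants in C1–C4. When these constants can be chosen uniformly near $\theta^*$, as in Section 6.2, the theorem says that the local minimax rate is $e^{-(1+o(1))\rho}$.

For part 2 we hide a change of parameter in the initial state. Let $k_0$ be an index, possibly absent, and let

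$$I=\{k\ne k_0:\ \mu_k\le2L^3\}.$$

We identify $a\in\mathbb R^I$ with $\sum a_k\phi_k$, whose output is $y_a(t)=\sum a_kc_ke^{-\mu_kt}$. To $g\in H^1([0,T];\mathbb R^m)$ we associate

$$G(s)=\int_0^T\big(g(t)-s\dot g(t)\big)e^{-st}dt,$$

so that $\langle g,y_a\rangle_{H^1}=\sum a_kc_k^\top G(\mu_k)$.

The distance from a point to a subspace is its largest inner product with a unit vector orthogonal to that subspace. For $f\in H^1$ and $I_0\subset I$, this gives

$$\min_{a\in\mathbb R^I}\Big(\sum_{k\in I\setminus I_0}a_k^2+\varepsilon^{-2}\|f-y_a\|_{H^1}^2\Big)^{1/2}=\sup_g\,\langle g,f\rangle_{H^1}.\tag{7}$$

The supremum is over those $g$ with $c_k^\top G(\mu_k)=0$ on $I_0$ and $\varepsilon^2\|g\|^2_{H^1}+\sum_I|c_k^\top G(\mu_k)|^2\le1$. For such $g$, the entire function $G$ satisfies

$$|G(s)|\le\sqrt T\,(1+|s|)\,e^{L+T(\Re s)_-},\qquad|c_k^\top G(\mu_k)|\le1\quad(k\in I).\tag{8}$$

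**Proposition 4.2.** *Assume C2 and C4, and let $\delta>0$. For $L$ large, the following hold uniformly over entire $G:\mathbb C\to\mathbb C^m$ satisfying (8).*

1. *$|G(s)|\le e^{(1+\delta)\rho}$ whenever $\operatorname{dist}(s,[0,\mu_J])\le1$.*
2. *If $\alpha=1$, one can choose $k_0\to\infty$ with $T\mu_{k_0}\le\tau$ so that $|G(\mu_{k_0})|\le e^{(1+\delta)\tau-T\mu_{k_0}}$.*
3. *If $\alpha>1$, one can choose $k_0$ with $\mu_{k_0}\le(1+\delta)\Lambda$ so that $|G(\mu_{k_0})|=o(1)$, provided that $c_k^\top G(\mu_k)=0$ for all other $\mu_k\le(1+\delta)\Lambda$.*

The proof is in Appendix D. A small residual is then removed as follows.

**Lemma 4.3.** *Assume C1 and C4. Suppose that two unforced trajectories, the first with parameter $\theta^*$, have outputs that differ by $e$, with $\|e\|_{H^1}=o(\varepsilon)$. Then the first can be modified so that they become indistinguishable. The modification is uniformly $o(\varepsilon)$, affects a fixed finite set of modes, and needs a forcing of norm at most $\delta_n$.*

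*Proof.* If $\varepsilon=n^{-1/2}$, no change is needed, because the Kullback–Leibler divergence is at most $n\|e\|_\infty^2/2\sigma^2\to0$.

Suppose $\varepsilon=\delta_n$. By C4 the $c_k$ span $\mathbb R^m$, so $C$ has a right inverse $C^+$ with values in the span of finitely many $\phi_k$. Adding $\pm C^+e(t)$ to the first trajectory makes the outputs equal. The required forcing has norm $O(\|e\|_{H^1})=o(\delta_n)$. ∎

*Proof of Theorem 4.1, part 2.* Choose $r_0<r_1<R_0/\sqrt J$, and let $x(\theta)=r_1\sum_{j\le J}\phi_j(\theta)$. Apply (7) with $I_0=\emptyset$ and

$$f(t)=Ce^{tA_{\theta_n}}x(\theta_n)-Ce^{tA_{\theta^*}}x(\theta^*).$$

The first $J$ eigenpairs are Lipschitz in $\theta$. Proposition 4.2(1) and Cauchy's estimate for $G'$ therefore give

$$\langle g,f\rangle_{H^1}=r_1\sum_{j\le J}\Big((C\phi_j(\theta_n))^\top G(\mu_j(\theta_n))-c_j^\top G(\mu_j)\Big)\lesssim|\theta_n-\theta^*|\,e^{(1+\eta/2)\rho}\to0 .$$

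Hence there is $a$ with $\|a\|\to0$ and $\|f-y_a\|_{H^1}=o(\varepsilon)$. Apply Lemma 4.3 to the models $(\theta^*,x(\theta^*)+a,0)$ and $(\theta_n,x(\theta_n),0)$. The resulting models are admissible for large $n$. ∎

## 5 State estimation

### 5.1 Final state estimation

**Theorem 5.1.** *Assume C1–C4 and let $\eta>0$.*

1. *Uniformly over admissible true models, $P\big(\|\hat X(T)-X^*(T)\|>e^{-(1-\eta)\tau}\big)\to0$.*
2. *There are indistinguishable admissible models, both with parameter $\theta^*$, whose final states are at distance at least $e^{-(1+\eta)\tau}$ for large $n$.*

Thus ignorance of $\theta$ does not change the exponent for the state. For $\alpha\ge1$, the state is strictly harder to estimate than the parameter.

*Proof.* Part 1 follows from Propositions 3.1 and 3.2, because the forced parts of the final states are $O(\varepsilon L^2)$ and $\tau\le L$.

For part 2, let $\delta$ be small compared with $\eta$. We construct $a$ with $\|a\|\to0$ and $\|y_a\|_{H^1}=o(\varepsilon)$, and we apply Lemma 4.3 to the initial states $x(\theta^*)+a$ and $x(\theta^*)$.

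If $\alpha<1$, take $a=\varepsilon^{1+\delta}\phi_{k_0}$, where $k_0$ is a fixed mode that the lemma does not affect.

If $\alpha=1$, take $k_0$ from Proposition 4.2(2) and set $a_{k_0}=e^{T\mu_{k_0}-(1+2\delta)\tau}$. For $f=-a_{k_0}c_{k_0}e^{-\mu_{k_0}t}$ and $I_0=\emptyset$, the right side of (7) tends to zero. Its minimizer supplies the other coordinates of $a$. The final states differ by $e^{-(1+2\delta)\tau}$ in mode $k_0$.

If $\alpha>1$, take $k_0$ from Proposition 4.2(3) and set $a_{k_0}=1$. Use (7) with $f=-c_{k_0}e^{-\mu_{k_0}t}$ and $I_0=\{k\in I:\mu_k\le(1+\delta)\Lambda\}$. We obtain a vector $a$ with $\|y_a\|_{H^1}\le\varepsilon$. Its part above $(1+\delta)\Lambda$ has norm at most $1$, and its remaining part has norm $r\ge1$. Replace $a$ by $a/(rL)$. Then $\|a\|\le2/L$, $\|y_a\|_{H^1}\le\varepsilon/L$, and

$$\|e^{TA_{\theta^*}}a\|\ge L^{-1}e^{-(1+\delta)\tau}.$$

This is much larger than the modification $o(\varepsilon)$, and $\log L=o(\tau)$. ∎

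### 5.2 Influence of $Q_n$ and of the dimension

The penalty on the initial state cannot be dropped. Take $m=1$ and $Q_n=0$. Any $n$ distinct real exponentials interpolate the data, so the profiled cost vanishes at every parameter where C2 holds.

The slower rates already occur for ordinary differential equations of polylogarithmic dimension. Suppose that the eigenvectors do not depend on $\theta$, and keep only the first $d_n\ge L^{4\alpha}$ modes. Theorems 4.1 and 5.1 remain true for this system in $\mathbb R^{d_n}$. Indeed, the proof of Proposition 3.1 is unchanged, and Proposition 3.2 applies to truncated states. The lower bounds use only the $O(L^{3\alpha})$ modes with $\mu_k\le2L^3$.

## 6 Examples

### 6.1 Generic sensors

**Proposition 6.1.** *If $m=1$, then C2 implies C4. For any $m$, suppose that the $\mu_k$ are distinct and that $c_k=k^{-r_2}\zeta_k$, with $r_2>1/2$ and independent $\zeta_k\sim N(0,I_m)$. Then almost surely $C$ is bounded, $|c_k|\gtrsim k^{-r_2-2}$, and C4 holds.*

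*Proof.* If $m=1$, then $|\det\mathcal K_I|=\Delta(I)\prod_I|c_k|\ge e^{-O(N\log N)}\Delta(I)$.

In the random case, $\mathbb E\sum|c_k|^2<\infty$, and the lower bound on $|c_k|$ follows from the Borel–Cantelli lemma. The determinant is linear in each $\zeta_k$. The coefficient of the monomial $\prod_j\prod_{k\in I_j}\zeta_{k,j}$ has modulus

$$D_I=\prod_Ik^{-r_2}\prod_j\Delta(I_j).$$

For any vector $a$ and coordinate $j$, $\mathbb E|a^\top\zeta_k|^{-1/2}\le c_0|a_j|^{-1/2}$ with an absolute constant $c_0$. Integrating the $\zeta_k$ one at a time gives $\mathbb E|\det\mathcal K_I|^{-1/2}\le c_0^{mN}D_I^{-1/2}$. So (2) fails with probability at most $e^{-N^{3/2}/2+O(N\log N)}$. There are $e^{O(N\log N)}$ sets $I$, and the Borel–Cantelli lemma applies for each integer $r$. ∎

### 6.2 Reaction-diffusion in a box

Consider $\partial_tx=\theta_1\Delta x-\theta_2x$ on a box $\Omega\subset\mathbb R^D$ with sides $l_1,\dots,l_D$ and Dirichlet conditions. Let $\Theta$ be a small closed ball in $(0,\infty)^2$. The decay rates are $\theta_2+\theta_1\pi^2\sum_ij_i^2/l_i^2$, with integers $j_i\ge1$.

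Condition C1 is immediate, and C3 holds with $J=2$. Lattice point counting gives the Weyl law with

$$\alpha=D/2,\qquad\gamma=1/2,\qquad mb=\frac{|\Omega|}{(4\pi\theta_1)^{D/2}\,\Gamma(D/2+1)} .$$

For almost every box the vector $(l_i^{-2})$ is Diophantine, which gives the polynomial gaps.

The sensors may be the $m$ random averages of Proposition 6.1. One may also take a single point sensor, with $\mathcal H$ the domain of $(-\Delta)^r$ for some $r>D/4$. Then $c_k$ is a power of the Laplace eigenvalue times a product of sines, and it has a polynomial lower bound for almost every location. In both cases the constants in C1–C4 are uniform on $\Theta$.

With $\delta_n=0$ and $\vartheta=2\pi m\theta_1^*T/|\Omega|$, the optimal rates are as follows, up to a factor $1+o(1)$ in the exponent.

| $D$ | Parameter | Final state |
|---|---|---|
| $1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $2$ | $n^{-\frac1\pi\arcsin\tanh\vartheta}$ | $n^{-\frac1\pi\arcsin\tanh^2\vartheta}$ |
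| $\ge3$ | $\exp\big(-c(\log n)^{D/(2D-2)}\big)$ | $\exp\big(-c'(\log n)^{1/(D-1)}\big)$ |

The constants $c,c'$ are given by (6). For a plate with $\theta_1^*T/|\Omega|=0.05$, the exponent for the parameter is about $0.10$ with one sensor, $0.32$ with four, and $0.47$ with ten.

## 7 Discussion

For the systems considered here, the loss of information anticipated in [6] is governed by $T$ and by the density of decay rates per sensor. When $\alpha\ge1$, no estimator keeps the root-$n$ rate. The regularized filter has the optimal exponents for both the parameter and the final state, for any fixed $\lambda$. A forcing of size $\delta_n$ acts on these exponents like noise of the same level.

We have not determined the factors hidden in the $o(1)$ terms, or any limit law. The choice of $Q_n$ uses the bound $\delta_n$. We have not verified C4 for several point sensors. Known inputs, which may carry further information on $\theta$, and nonsymmetric generators are outside our results.

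# Appendix

For $\alpha\ge1$ we put $K=\Lambda^\alpha$, so that $K\asymp\rho\asymp L^{\alpha/(2\alpha-1)}$. The letter $\kappa$ denotes a small positive constant that may decrease from line to line. In particular $\sqrt L\le K^{1-\kappa}$. The *mass* of a function $v$ on $\mathbb C$ is the distribution $\Delta v/2\pi$.

## A An extremal subharmonic function

**Lemma A.1.** *Let $\alpha\ge1$. There is a continuous subharmonic function $v$ on $\mathbb C$, depending on $(L,T,b)$, with the following properties as $L\to\infty$.*

**(a)** *$T(\Re s)_-\le v(s)\le L+T(\Re s)_-+o(K)$. Moreover $|v(s)-v(s')|\lesssim\sqrt L$ for $|s-s'|\le2$.*

**(b)** *On $\mathbb R$, $v$ is nonincreasing and vanishes on $[\Lambda,\infty)$. The profile $v(\Lambda x)/K$ converges locally uniformly to a function that is continuous in $(x,b)$ and positive for $x<1$. Also $v(0)\sim\rho$ and $\min_{[0,\Lambda]}(v(s)+Ts)\sim\tau$.*

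**(c)** *$v$ is harmonic off $[0,\infty)\cup Z$, where $Z=\{0\le\Re s\le\Lambda_0,\ |\Im s|\ge R\}$ with $\Lambda_0=o(L)$ and $R\asymp L$. On $Z$, $v\ge L-o(L)$.*

**(d)** *On $[0,\infty)$ the mass of $v$ has a density $\nu$, with $\nu(s)\le b\alpha s^{\alpha-1}$ and $\nu(s)\lesssim K(s\Lambda)^{-1/2}$. On $[0,\Lambda]$, $\nu(s)=(1-O(L^{-\kappa}))\,b\alpha s^{\alpha-1}$. If $\alpha>1$ and $s\ge(1+\delta)\Lambda$, then $\nu(s)\le(1-\delta')b\alpha s^{\alpha-1}$, where $\delta'>0$ depends only on $\delta>0$ and $\alpha$.*

*Proof.* **Case $\alpha=1$.** Put $a=\sinh(T/2b)$ and $R=2L/(\pi ab)$. The map $s=\frac R2(z-1/z)$ sends $\{\Re z>0\}\setminus[1,\infty)$ conformally onto the plane slit along $[0,\infty)$ and $\pm i[R,\infty)$. With principal branches, define

$$t(s)=2b\operatorname{arsinh}\frac a{\sqrt{1-z^2}},\qquad v(s)=L-\Re\int_{iR}^st(s')\,ds' .$$

The function $t$ is real on the negative axis and on the vertical slits, and $\Im t\ge0$ in the upper half-plane. From $|1-z^2|=2|sz|/R$ we get

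$$|t(s)|\lesssim1+\sqrt{R/|s|}.\tag{9}$$

Hence $v$ extends continuously to $\mathbb C$, satisfies $v(\bar s)=v(s)$, and equals $L$ on the vertical slits. Inequality (9) also gives the oscillation bound in (a).

The left and right sides of the upper slit correspond to $z=iy$ and $z=i/y$ with $0<y<1$. So $t$ is larger on the left, and $\partial v/\partial\Re s=-\Re t$ jumps upward across the slit. On the positive axis the mass has density $\nu=\Im t/\pi\ge0$. Thus $v$ is subharmonic, and (c) holds with $\Lambda_0=0$.

The point $s=\Lambda$ corresponds to $z^2-1=a^2$. On the upper side of the positive axis,

$$t=2b\operatorname{arcosh}\frac a{\sqrt{z^2-1}}+i\pi b\quad(s<\Lambda),\qquad t=2ib\arcsin\frac a{\sqrt{z^2-1}}\quad(s>\Lambda).$$

This proves (d), and shows that $v$ is constant on $[\Lambda,\infty)$. In the first quadrant $t(s)\sim2iL/(\pi s)$ at infinity. Integration along a large quarter circle shows that the constant is $0$.

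On the negative axis $t>T$. Hence $v$ is nonincreasing on $\mathbb R$ and $v(x)\ge Tx_-$. Also $v(x+iy)$ increases with $|y|$. Its limit as $|y|\to\infty$ is $L+Tx_-$, because $t\to T$ on the left of the slits and $t\to0$ on their right. This proves (a).

On $(0,\Lambda)$, $\Re t$ decreases from $+\infty$ to $0$. It takes the value $y$ at

$$s(y)=\frac{Ra^2}{2\cosh(y/2b)\sqrt{\cosh^2(y/2b)+a^2}} .$$

The substitution $\tanh(y/2b)$ gives

$$\int_0^{y_0}s(y)\,dy=\frac{2L}\pi\arcsin\Big(\tanh\frac T{2b}\,\tanh\frac{y_0}{2b}\Big).$$

Taking $y_0=\infty$ yields $v(0)=\int_0^\Lambda\Re t=\rho$. Taking $y_0=T$ yields $\min_{[0,\Lambda]}(v(s)+Ts)=\int_0^\Lambda\min(\Re t,T)=\tau$, and the minimum is attained inside $(0,\Lambda)$. The profile $v(\Lambda x)/K$ does not depend on $L$, and it is continuous in $(x,b)$ by (9). This proves (b).

**Case $\alpha>1$.** Let $V$ be given by the same construction with $t=T/\sqrt{1-z^2}$ and $R=4L/(\pi T)$. The same arguments show that $V$ is subharmonic, equals $L$ on the vertical slits, vanishes on $[0,\infty)$, and lies between $T(\Re s)_-$ and $L+T(\Re s)_-$. Inequality (9) still holds.

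Put $W=\sqrt{8TL/\pi}$. For real $x=o(L)$ we have $V(x)=(1+o(1))W\sqrt{x_-}$. The density of $V$ at $s>0$ is $W/(2\pi\sqrt{sz})$, where $1\le z\le1+2s/R$. Define

$$v(s)=(\alpha-\tfrac12)\,\Lambda^{1/2-\alpha}\int_0^\Lambda V(s-y)\,y^{\alpha-3/2}\,dy .$$

This is an average of translates of $V$ by at most $\Lambda=o(K)$, which gives (a), and (c) with $\Lambda_0=\Lambda$. Its density satisfies

$$\nu(s)\le\frac W{2\pi}(\alpha-\tfrac12)\,\Lambda^{1/2-\alpha}\int_0^{s\wedge\Lambda}\frac{y^{\alpha-3/2}}{\sqrt{s-y}}\,dy,$$

with equality up to a factor $1-O(\Lambda/L)$ on $[0,\Lambda]$. Definition (6) is equivalent to

$$W\sqrt\Lambda=2\sqrt\pi\,b\,\frac{\Gamma(\alpha+1)}{\Gamma(\alpha+\frac12)}\,K .$$

By the Beta integral, the bound on $\nu$ therefore equals $b\alpha s^{\alpha-1}$ for $s\le\Lambda$. For $s>\Lambda$ the Beta integral is truncated at $\Lambda/s$, and for $s\ge2\Lambda$ the bound is $O(W/\sqrt s)$. This gives (d).

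The expansion of $V$ gives the convergence of the profile and $v(0)\sim\frac{2\alpha-1}{2\alpha}W\sqrt\Lambda=\rho$. Finally, $v\gtrsim K\gg\Lambda$ on $[0,(1-\delta)\Lambda]$ for each $\delta>0$, so $\min_{[0,\Lambda]}(v(s)+Ts)\sim T\Lambda$. ∎

## B Matrix polynomials

Consider nodes $s_1<\dots<s_{mN}$ in $[-1,1]$, vectors $c_i\in\mathbb R^m$, and a density $0\le\nu\lesssim N$ on $[-1,1]$. Assume that, for a fixed $r\ge3$,

- the nodes are $N^{-r}$-separated, and $N^{-r}\le|c_i|\lesssim1$;
- inequality (2) holds for these nodes and vectors;
- $\sup_x\big|\#\{i:s_i\le x\}-m\int_{-1}^x\nu\big|\lesssim N^{1-\kappa}$.

Put $U(s)=\int\log|s-x|\,\nu(x)\,dx$. We write $X\preceq Y$ if $X\le(2+|s|)^{N^{1-\kappa}}Y$ for some $\kappa>0$ and all large $N$. For quantities that do not involve $s$, take $s=0$.

Let $p_j$ be the monic polynomial whose zeros are the nodes of the $j$-th interlacing group. Let $d_j(s)$ be the minimum of $1$ and the distance from $s$ to these nodes. Then

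$$|p_j(s)|\preceq d_j(s)\,e^{U(s)}\preceq|p_j(s)|.\tag{10}$$

To see this, consider $x\mapsto\log\max(|s-x|,N^{-r}/2)$. Its sup norm and variation on $[-1,1]$ are $O(\log(N+|s|))$. By integration by parts, its sum over the group and its integral against $\nu$ differ by $O(N^{1-\kappa}\log(N+|s|))$. The truncation changes the integral by $O(1)$ and affects at most one term of the sum. This proves (10).

**Lemma B.1.** *Let $w\in\mathbb C$, $|w|\le1$, be at distance at least $N^{-r}$ from the nodes. There is an $m\times m$ matrix polynomial $P$ with*

$$P(w)=I_m,\qquad c_i^\top P(s_i)=0\ \text{ for all }i,\qquad\|P(s)\|\preceq e^{U(s)-U(w)}\ \text{ on }\mathbb C .$$

Thus $P$ meets all $mN$ constraints and grows like a scalar polynomial with only $N$ zeros.

*Proof.* Let $e_1,\dots,e_m$ be the standard basis. For $i$ in the $j$-th group, put

$$E_i(s)=e^{U(s_i)}\frac{p_j(s)}{(s-s_i)\,p_j'(s_i)}\,e_j .$$

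By (10), $|E_i(s)|\preceq e^{U(s)}$. The square matrix $\mathcal M_{ki}=e^{-U(s_k)}c_k^\top E_i(s_k)$ therefore has entries $\preceq1$. It is obtained from the Kalman matrix by passing from monomials to Lagrange bases and conjugating by a diagonal matrix. So (2) says that $|\det\mathcal M|\ge e^{-N^{3/2}}$.

For $l\ge1$, put $H_l(s)=p_1(s)\,(N^r(s-w))^{-l}I_m$. Let $\mathcal B_l$ be the $mN\times m$ matrix with rows $e^{-U(s_k)}c_k^\top H_l(s_k)$. Its entries are $\preceq1$, uniformly in $l$. Define

$$\mathcal A_l=[\mathcal M,\mathcal B_1,\dots,\mathcal B_l],\qquad\Sigma_l=\mathcal A_l\mathcal A_l^* .$$

The bounds on the entries and on $\det\mathcal M$ give a fixed $\kappa_0\in(0,1/2)$ such that $\log\det\Sigma_l-\log\det\Sigma_0\le N^{2-\kappa_0}$ for all $l\le N$. Hence there is $l\le\lceil N^{1-\kappa_0/2}\rceil$ with

$$\det(I_m+\mathcal B_l^*\Sigma_{l-1}^{-1}\mathcal B_l)=\frac{\det\Sigma_l}{\det\Sigma_{l-1}}\le e^{N^{1-\kappa_0/2}} .$$

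The matrix $\mathcal Z=\mathcal A_{l-1}^*\Sigma_{l-1}^{-1}\mathcal B_l$ solves $\mathcal A_{l-1}\mathcal Z=\mathcal B_l$. It satisfies $\mathcal Z^*\mathcal Z=\mathcal B_l^*\Sigma_{l-1}^{-1}\mathcal B_l$, so $\|\mathcal Z\|\preceq1$. Set

$$P(s)=\frac{(N^r(s-w))^l}{p_1(w)}\Big(H_l(s)-[E_1,\dots,E_{mN},H_1,\dots,H_{l-1}](s)\,\mathcal Z\Big).$$

This is a polynomial, and $c_i^\top P(s_i)=0$ by the choice of $\mathcal Z$. At $s=w$ only the term $H_l$ survives, so $P(w)=I_m$. The bound follows from (10) and the bound on $l$. ∎

**Lemma B.2.** *Suppose also that $|s_i|\le1-N^{-r}$. Let $\Phi$ be holomorphic in the unit disc with values in $\mathbb C^m$. If*

$$\limsup_{|s|\to1}\big(\log|\Phi(s)|-U(s)\big)\le0\qquad\text{and}\qquad|c_i^\top\Phi(s_i)|\le e^{U(s_i)}\ \text{ for all }i,$$

*then $\log|\Phi(0)|\le U(0)+o(N)$.*

*Proof.* Take $w$ in the open disc and $P$ as in Lemma B.1. With $p=p_1\cdots p_m$, put

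$$\Psi(s)=\frac{p(w)}{p(s)}\operatorname{adj}P(s)\,\Phi(s),$$

so that $\Psi(w)=\Phi(w)$. Since $\|\operatorname{adj}P\|\le\|P\|^{m-1}$, estimate (10) gives $\limsup_{|s|\to1}|\Psi(s)|\preceq e^{U(w)}$.

The rows of $\operatorname{adj}P(s_i)$ are multiples of $c_i^\top$. Indeed, either this matrix is zero, or the left kernel of $P(s_i)$ is spanned by $c_i^\top$. Therefore

$$|\operatorname{adj}P(s_i)\,\Phi(s_i)|\le\|P(s_i)\|^{m-1}\,|c_i^\top\Phi(s_i)|/|c_i| .$$

By (10), the residues of $\Psi$ at its simple poles are $\preceq e^{U(w)}$. Subtract the polar parts and apply the maximum principle. This gives $|\Phi(w)|\preceq e^{U(w)}$.

Some circle centered at $0$, of radius at most $1/N$, stays at distance $N^{-r}$ from the nodes. On it $U=U(0)+O(\log N)$, and the maximum principle for $\Phi$ concludes the proof. ∎

## C Proof of Proposition 3.2

Fix $T'<T$. In this appendix $v,\Lambda,K,\rho,\tau$ are computed with $T'$ in place of $T$. If $\alpha<1$, they are the quantities of the case $\alpha=1$, computed with a small auxiliary value $b'$ in place of $b$. It suffices to prove the estimates for these exponents, because we may then let $T'\uparrow T$ and $b'\downarrow0$ in (5) and (6).

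### C.1 A function that isolates one mode

**Lemma C.1.** *For each $j$ with $\mu_j\le\Lambda$, there is an entire matrix function $F$ such that $F(\mu_j)=I_m$, $c_k^\top F(\mu_k)=0$ for all other $\mu_k\le\Lambda$, and*

$$\|F(s)\|\le e^{v(s)-v(\mu_j)}(L+|s|)^{K^{1-\kappa}} .$$

*Proof.* If $\alpha\ge1$, let $U(s)=\int_0^\Lambda\log|s-x|\,\nu(x)\,dx$, with $\nu$ from Lemma A.1. Rescale $[0,\Lambda]$ to $[-1,1]$. Take as nodes the $\mu_k\le\Lambda$ with $k\ne j$, setting aside fewer than $m$ of them so that their number is $mN$. Then $N\asymp K$, and the assumptions of Appendix B follow from C2, C4 and Lemma A.1(d). Apply Lemma B.1 at $w=\mu_j$, and multiply by $(s-\mu_k)/(\mu_j-\mu_k)$ for each node set aside.

If $\alpha<1$, put $U=0$ and use these scalar factors for all the $O(L^\alpha)$ nodes. In both cases we obtain a polynomial $P$ with the required values and

$$\|P(s)\|\le e^{U(s)-U(\mu_j)}(L+|s|)^{K^{1-\kappa}} .$$

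The function $\varphi=v-U$ is subharmonic. Its oscillation on any unit disc is $O(\sqrt L+K\Lambda^{-1}\log L)\le K^{1-\kappa}$. We use Hörmander's theorem [10, Theorem 4.4.2]: for subharmonic $\varphi$, the equation $\bar\partial h=h_0$ has a solution with

$$\int_{\mathbb C}|h|^2e^{-2\varphi}(1+|s|^2)^{-2}\le\int_{\mathbb C}|h_0|^2e^{-2\varphi},$$

whenever the right side is finite.

Let $\chi_0$ be a translate of a fixed smooth cutoff, equal to $1$ near $\mu_j$ and supported in the unit disc about $\mu_j$. Take $h_0=\bar\partial\chi_0/(s-\mu_j)$. Then $f=\chi_0-(s-\mu_j)h$ is entire and $f(\mu_j)=1$. The mean value inequality gives

$$|f(s)|\lesssim(L+|s|)^3e^{\varphi(s)-\varphi(\mu_j)+2K^{1-\kappa}} .$$

The function $F=fP$ has the stated properties. ∎

### C.2 An inequality for each mode

Let $M=\lceil K/\log^2L\rceil$, $h=L^{-3}$, $\psi(s)=(1-e^{-hs})/(hs)$ and $F_1=\psi^{2M}F$. Then

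$$\psi(\mu_j)^{2M}\ge\tfrac12,\qquad|\psi(s)|\le e^{h(\Re s)_-}\min\big(1,2/|hs|\big).$$

Let $\mathsf q$ be a real polynomial with $|\mathsf q(s)|\le(L+|s|)^M$. Each factor $L+|s|$ is absorbed by one factor $\psi$ at a cost $3L^3$. Hence

$$\|\mathsf q(s)F_1(s)\|\le e^{v(s)-v(\mu_j)+o(K)+2Mh(\Re s)_-}(1+|s|)^{-3}.\tag{11}$$

For $\mathsf q=1$, the term $o(K)$ can be replaced by $K^{1-\kappa}$.

For large $L$ we have $T'+2Mh\le T$. By Lemma A.1(a) and the Paley–Wiener theorem,

$$\mathsf q(s)F_1(s)=\int_0^Te^{-st}g(t)\,dt,\qquad\|g\|_{L^2}\le e^{L-v(\mu_j)+o(K)} .$$

Define

$$\mathcal F_\theta\,\xi=\sum_kF_1(\mu_k(\theta))^\top C\phi_k(\theta)\,\langle\xi,\phi_k(\theta)\rangle=\frac1{2\pi i}\int F_1(s)^\top C(s-B_\theta)^{-1}\xi\,ds,$$

where the contour is the curve at distance $1$ from $[0,\infty)$. On this curve $v\le v(0)+O(\sqrt L)$. With $d=|\theta-\theta^*|$, inequalities (4) and (11) give

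$$\|\mathcal F_\theta-\mathcal F_{\theta^*}\|\le d\,e^{v(0)-v(\mu_j)+K^{1-\kappa}} .\tag{12}$$

Let $\Pi$ be the spectral projection of $B_\theta$ on $[0,\Lambda]$, and let $\xi=\mathsf q(B_\theta)\Pi x'$. Then $\|\xi\|\le e^{o(K)}$. Write $\approx$ for equality up to an error of size $e^{-v(\mu_j)+o(K)}$. Integrating $g^\top$ against the difference of the two outputs gives

$$\mathcal F_{\theta^*}\mathsf q(B_{\theta^*})x\approx\mathcal F_\theta\,\mathsf q(B_\theta)x' .$$

Modes above $\Lambda$ contribute $\approx0$, by (11) and because $v=0$ there. Among the modes of $B_{\theta^*}$ below $\Lambda$, only the $j$-th contributes. Therefore

$$\mathcal F_{\theta^*}\mathsf q(B_{\theta^*})x\approx\psi(\mu_j)^{2M}\mathsf q(\mu_j)x_jc_j,\qquad\mathcal F_\theta\,\mathsf q(B_\theta)x'\approx\mathcal F_\theta\xi,\qquad\mathcal F_{\theta^*}\xi\approx\psi(\mu_j)^{2M}\xi_jc_j .$$

Combining these with (12) and $|c_j|\ge L^{-O(1)}$, we obtain, uniformly in $j$,

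$$|\mathsf q(\mu_j)x_j-\xi_j|\le e^{-v(\mu_j)}\Big(e^{o(K)}+d\,e^{v(0)+K^{1-\kappa}}\|\xi\|\Big).\tag{13}$$

### C.3 The parameter

Fix $\kappa$ so that (13) holds, $\sqrt L\le K^{1-\kappa}$, and $\ell=K^{-\kappa}\Lambda\to\infty$. By C3, choose $j\le J$ with $\operatorname{dist}(\mu_j,\operatorname{spec}B_\theta)\gtrsim d$.

Let $\mathcal T$ be the Chebyshev polynomial of the interval $[\ell,\Lambda]$, of degree $\lceil K^{1-\kappa/4}\rceil$, normalized by $\mathcal T(\mu_j)=1$. The standard Chebyshev polynomial of degree $k$ is at least $\frac12e^{k\sqrt y}$ at $1+y$, for small $y>0$. Since $\mu_j\le\ell/2$, it follows that $|\mathcal T|\le2\exp(-K^{1-3\kappa/4})$ on $[\ell,\Lambda]$. Take

$$\mathsf q(s)=\mathcal T(s)\prod_{\mu_k(\theta)\le\ell}(s-\mu_k(\theta)).$$

By (3) and C2, the product has $O(K^{1-\kappa})$ factors. Hence $|\mathsf q(s)|\le(L+|s|)^M$ and

$$\|\xi\|\le\exp(-\tfrac12K^{1-3\kappa/4}).$$

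We have $|\mathsf q(\mu_j)|\gtrsim d$. Indeed, only boundedly many factors are smaller than $1$, and each of them is $\gtrsim d$. For small $d$, all but one are bounded below, by (3) and the simplicity of $\mu_j$.

The vector $\xi$ lies in the spectral subspace of $B_\theta$ above $\ell\ge\mu_j+1$. Therefore

$$|\xi_j|=|\langle(B_\theta-\mu_j)^{-1}\xi,\ (B_\theta-B_{\theta^*})\phi_j\rangle|\lesssim d\,\|\xi\| ,$$

with the inverse taken on that subspace. Finally, $v(0)-v(\mu_j)=O(\sqrt L)$ and $|x_j|\ge r_0$. So (13) reads $d\lesssim e^{-v(0)+o(K)}+o(d)$, and

$$d\le e^{-v(0)+o(K)}=e^{-(1-o(1))\rho}.\tag{14}$$

### C.4 The final state

Now take $\mathsf q=1$, so that $\xi=\Pi x'$. By (13) and (14),

$$|x_j-\xi_j|\le e^{-v(\mu_j)+o(K)}\qquad\text{for all }\mu_j\le\Lambda .$$

We also have $\|x-\xi\|\lesssim L^2$.

If $\alpha\le1$, then $K\asymp\tau$. Use the first bound below $\Lambda$ and the second above it. Lemma A.1(b) gives $\|e^{TA_{\theta^*}}(x-\xi)\|\le e^{-(1-o(1))\tau}$.

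If $\alpha>1$, fix $\delta>0$. Below $(1-\delta)\Lambda$ the first bound is at most $e^{-cK}$ for some $c>0$, and $K\gg\tau$. The remaining modes contribute $O(L^2e^{-(1-\delta)\tau})$. The same conclusion follows.

In both cases,

$$\|e^{TA_\theta}x'-e^{TA_{\theta^*}}\xi\|\lesssim L^2(e^{-T\Lambda}+d)\le e^{-(1-o(1))\tau}.$$

This completes the proof. ∎

## D Proof of Proposition 4.2

If $\alpha<1$, the first bound in (8) already gives part 1. Let $\alpha\ge1$. We show that $\log|G|$ lies below a small perturbation of $v$.

### D.1 A barrier

Fix $\kappa_1\in(0,1/10)$ with $L^{2\kappa_1}=o(\Lambda^\gamma)$, and put $\beta=\frac12-\frac{\kappa_1}{10}$. Let

$$\chi(s)=\int_1^2\Re(x-s)^\beta\,dx .$$

Since $\beta<1/2$, we have $\chi\asymp(1+|s|)^\beta$ on $\mathbb C$. The function $\chi$ is harmonic off $[1,\infty)$, and on that half-line its mass has density $O(s^{-1/2})$.

Let $\eta>0$ be small. Let $v^\eta$ be the function of Lemma A.1 for $((1+\eta)L,\,T,\,(1-3\eta)b)$. For $0<\eta'\le\eta$, define

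$$\tilde v(s)=v^\eta(s-\eta\Lambda)+\eta'K\chi(s/\Lambda).$$

Let $\tilde Z$ be the corresponding translate of the set $Z$. If $\eta'$ is small enough and $M_1$ is a large constant, Lemma A.1 gives the following property.

**(P)** Off $\tilde Z$, the mass of $\tilde v$ is at most the measure on $[\eta\Lambda,\infty)$ with density $(1-2\eta)\omega$, where

$$\omega(s)=\min\big(b\alpha s^{\alpha-1},\ M_1K(s\Lambda)^{-1/2}\big).$$

We claim that $\log|G|\le\tilde v$ on $\mathbb C$ for large $L$. Suppose instead that $\mathsf M=\sup(\log|G|-\tilde v)>0$.

By (8) and Lemma A.1(a), the difference is at most $L+O(\log(2+|s|))-\eta'K\chi(s/\Lambda)$. This is negative for $|s|\ge L^3$ and tends to $-\infty$ at infinity. The difference is also negative on $\tilde Z$, by Lemma A.1(c). Off $\tilde Z\cup[\eta\Lambda,\infty)$ it is subharmonic. Hence $\mathsf M$ is attained at a real point $w\in[\eta\Lambda,L^3]$.

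### D.2 Contradiction at the maximum

Consider the disc with center $w$ and radius $\varrho=wL^{-\kappa_1}$. It does not meet $\tilde Z$. Put

$$N=\lfloor2(1-\eta)\varrho\,\omega(w)\rfloor\asymp K(w/\Lambda)^{1/2}L^{-\kappa_1},$$

so that $L^{1/3}\le N\le L^3$. By the choice of $\beta$, on this disc

$$\tilde v\gtrsim K(w/\Lambda)^\beta\gg N.\tag{15}$$

Divide the real diameter into $H=\lceil L^{\kappa_1}\rceil$ equal intervals. By C2 and the choice of $\kappa_1$, each contains $(1+o(1))\,2\varrho\,mb\alpha w^{\alpha-1}/H$ eigenvalues. For large $L$ this exceeds $mN/H+4$.

Discard $\mu_{k_0}$ and the two extreme eigenvalues in the diameter. Among the others, select $mN$ so that the first $i$ intervals contain $\lfloor imN/H\rfloor$ of them, for every $i$. Their indices belong to $I$.

Now rescale the disc to the unit disc. By C2 and C4, the selected nodes satisfy the assumptions of Lemma B.2 with the constant density $\nu=N/2$. The corresponding potential has $U(0)=-N$ and $|U|\le N$ on the disc, and its mean on the unit circle is zero.

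Let $\mathsf h$ be the harmonic function with boundary values $\tilde v+\mathsf M-U$. Let $f$ be holomorphic with $|f|=e^{\mathsf h}$, and put $\Phi=G/f$. The boundary assumption of Lemma B.2 holds by the definition of $\mathsf M$. By (15), $\mathsf h+U\ge0$ in the disc. So (8) gives $|c_i^\top\Phi(s_i)|\le e^{-\mathsf h(s_i)}\le e^{U(s_i)}$. Lemma B.2 now yields

$$\tilde v(w)+\mathsf M=\log|G(w)|\le\mathsf h(0)-N+o(N).$$

On the other hand, (P) shows that $\tilde v-(1-\eta/2)U$ is superharmonic in the disc. Taking means on the circle, we find

$$\mathsf h(0)\le\tilde v(w)+\mathsf M+(1-\eta/2)N .$$

The last two inequalities are incompatible for large $L$. This proves the claim.

### D.3 Conclusion

Let $\delta_0>0$. For $\eta$ small enough, the claim and Lemma A.1(a),(b) give

$$\log|G(s)|\le v(\Re s)+\delta_0K\qquad\text{when }\operatorname{dist}(s,[0,\Lambda])\le1 .$$

Part 1 follows, since $v(0)\sim\rho\asymp K$.

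For part 2, let $s_0\in(0,\Lambda)$ minimize $v(s)+Ts$, and let $\mu_{k_0}$ be the nearest eigenvalue. By C2, $\mu_{k_0}=s_0+o(\Lambda)$, so $v(\mu_{k_0})+T\mu_{k_0}\sim\tau$. Also $T\mu_{k_0}\le\tau$ for large $L$, because $v(s_0)\asymp L$.

For part 3, let $\alpha>1$ and assume without loss that $\delta\le1$. Put $\delta_1=\delta/6$ and $s_0=(1+3\delta_1)\Lambda$, and let $\mu_{k_0}$ be the eigenvalue nearest to $s_0$. The function

$$\phi(s)=\min\Big(0,\ \tfrac12\int_{-1}^1\log|s-x|\,dx\Big)$$

is continuous, equals $-1$ at $0$, and vanishes for $|s|\ge2$. Its mass is at most $\frac12dx$ on $[-1,1]$. Add to $\tilde v$ the term

$$\delta_2K\,\phi\big((s-s_0)/(\delta_1\Lambda)\big).$$

By the last statement of Lemma A.1(d), property (P) remains true for some fixed $\delta_2>0$ and all small $\eta$.

The proof of the claim is unchanged, except that (15) may fail when the disc meets the support of the new term. That inequality was used only to bound $c_i^\top\Phi(s_i)$. In such a disc every selected node is below $(1+\delta)\Lambda$, so these values are zero by assumption. The claim therefore still holds.

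For small $\eta$, the first term of $\tilde v$ vanishes at $\mu_{k_0}$. We conclude that

$$\log|G(\mu_{k_0})|\le\big(O(\eta')-\delta_2+o(1)\big)K\longrightarrow-\infty .\qquad∎$$
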